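# ON OPTIMAL TRANSFORMATIONS FOR THE PRINCIPAL COMPONENTS OF AN ELLIPTICAL DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Koyak (1987) proved that transforming the coordinates of a Gaussian vector cannot increase the sum of the $k$ largest eigenvalues of its correlation matrix. This theorem is extended to elliptical distributions. Suppose that the variables are linear functions of a spherical vector in $\mathbf R^m$, which is itself a marginal of a spherical vector in $\mathbf R^{3m-2}$; Gaussian scale mixtures always qualify. Then transformations increase each eigenvalue sum by at most the factor by which they can increase the largest eigenvalue for the $m$ uncorrelated coordinates. This factor is best possible for each such law, and it equals one in the Gaussian case. Odd transformations give no increase at all, and for that statement the dimension $3m-2$ cannot be lowered. For every elliptical law of rank $m\ge3$, the same bounds hold with $O(\sqrt k/m)$ added to the factor. If the spherical vector extends to $\mathbf R^{6m-4}$, an explicit condition on the correlations makes the identity optimal among all transformations.

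*AMS subject classification.* 62H20, 62H25.

*Key words and phrases.* Maximal correlation, elliptical distribution, majorization, Gegenbauer polynomial.

## 1. Introduction.

Let $\mathbf X=(X_1,\dots,X_M)'$ be a random vector with correlation matrix $R$. For a symmetric matrix $V$, write $\lambda(V)$ for its vector of eigenvalues and $g_k(V)$ for the sum of the $k$ largest. A *transformation* is a family $\phi=(\phi_1,\dots,\phi_M)$ of Borel functions such that each $\phi_j(X_j)$ has mean zero and variance one. Let $U(\phi)$ be the correlation matrix of the transformed variables. Koyak (1987) proposed

$$g_k^*(\mathbf X)=\sup_\phi g_k(U(\phi))\tag{1.1}$$

as a multivariate version of maximal correlation. His Theorem 4.1 states that, for Gaussian $\mathbf X$,

$$g_k^*(\mathbf X)=g_k(R)\qquad\text{for every }k.\tag{1.2}$$

Equivalently, $\lambda(U(\phi))\prec\lambda(R)$ for every $\phi$, where $\prec$ denotes majorization. He also noted that (1.2) fails for every non-Gaussian spherical vector, because its coordinates are uncorrelated but dependent [Kelker (1970)]. We show that, for a large class of elliptical laws, this uncorrelated example is the worst that can happen.

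Throughout, $\mathbf Y$ is a spherically symmetric vector in $\mathbf R^m$, $m\ge2$, with finite nonzero variance, and

$$X_j=v_j'\mathbf Y,\qquad |v_j|=1,\qquad j=1,\dots,M.\tag{1.3}$$

Thus $R$ has entries $\rho_{ij}=v_i'v_j$. Every elliptical vector of rank $m$ with finite nonzero variances takes this form after centering and scaling. Call $\mathbf Y$ *$d$-extendible* if it is distributed as the first $m$ coordinates of a spherical vector in $\mathbf R^d$. The following facts are standard [see Fang, Kotz and Ng (1990)].

PROPERTY 1. (a) Every $\mathbf Y$ is $m$-extendible. If it is $d$-extendible, then it is $d'$-extendible for $m\le d'\le d$.

(b) Gaussian scale mixtures, including the multivariate $t$ laws, are $d$-extendible for every $d$.

(c) For $d>m$, the $d$-extendible laws are the scale mixtures of the law with density proportional to $(1-|y|^2)^{(d-m-2)/2}$ on the unit ball.

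The dependence between two uncorrelated coordinates is summarized by

$$\beta=\sup_f\operatorname{corr}(f(Y_1),f(Y_2)),\qquad \alpha=-\inf_f\operatorname{corr}(f(Y_1),f(Y_2)).\tag{1.4}$$

Both numbers lie in $[0,1]$, and both vanish for the Gaussian law. Put

$$\gamma=1+\max\{\alpha,(m-1)\beta\}.\tag{1.5}$$

We shall see that $\gamma=g_1^*(\mathbf Y)$. Our main result, Theorem 4.1, says that if $\mathbf Y$ is $(3m-2)$-extendible, then

$$g_k^*(\mathbf X)\le\gamma\,g_k(R)\qquad\text{for every }k\text{ and every choice of the }v_j.\tag{1.6}$$

For each such law the constant is best possible, and for the Gaussian law (1.6) is (1.2). Under the same hypothesis, $\lambda(U(\phi))\prec\lambda(R)$ whenever the $\phi_j$ are odd. The latter statement is false if $3m-2$ is replaced by any smaller dimension.

Two further theorems complete the picture. Theorem 4.2 gives a condition under which (1.2) itself holds for a $(6m-4)$-extendible law. Theorem 5.1 removes the extendibility hypothesis when $m\ge3$, at the cost of adding $O(\sqrt k/m)$ to the constant.

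Koyak's theorem was obtained again by Feizi and Tse (2017). Guo and Zhang (2022) proved weighted versions, for the two extreme eigenvalues, for pairwise Gaussian processes and for nested sums of i.i.d. variables. Polynomial expansions for particular elliptical laws appear in Buja (1990), who treats two variables, and in Donnell, Buja and Stuetzle (1994). The quantity (1.5), for uncorrelated coordinates, appears in the analysis of Kac's walk by Carlen, Carvalho and Loss (2003). For the uniform law on a sphere, linearizing the entropy inequality of Barthe, Cordero-Erausquin and Maurey (2006) gives $g_1^*(\mathbf X)\le2g_1(R)$. Proposition 5.1 replaces the 2 by the best constant, $(m+4)/(m+1)$.

From Koyak we take the idea of extracting $R$ as a Schur factor and applying a theorem of Bapat and Sunder (1985). For an elliptical law, $U(\phi)$ need not have such a factorization. The new step is to subtract first the covariances that the transformed variables would have if the $X_j$ were uncorrelated. Section 2 sets up this subtraction, and Section 3 proves the positivity needed to factor what remains.

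## 2. Mathematical framework.

We write $V\circ V'$ for the Schur (entrywise) product, $J$ for the matrix of ones, and $\preceq$ for the positive semidefinite order. For a polynomial $p$, the matrix $p(R)$ has entries $p(\rho_{ij})$. We use freely that Schur products of positive semidefinite matrices are positive semidefinite, and that $g_k$ is monotone and subadditive. Always $1\le k\le M$.

All the $X_j$ have the law of $Y_1$. Let $\mathcal H$ be the space of square-integrable functions with mean zero under this law, and define an operator $T$ on $\mathcal H$ by

$$\langle f,Tg\rangle=E[f(Y_1)g(Y_2)].\tag{2.1}$$

The law of $(Y_1,Y_2)$ is invariant under permutations and sign changes. Hence $T$ is a self-adjoint contraction that annihilates odd functions. The endpoints of its spectrum are $-\alpha$ and $\beta$.

For a transformation $\phi$ of $\mathbf Y$ itself and a unit vector $c$, put $\psi=(c_j\phi_j)\in\mathcal H^m$. Then

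$$c'U(\phi)c=\langle\psi,[I+(J-I)\otimes T]\psi\rangle.$$

Every unit vector $\psi$ arises in this way, and $J-I$ has eigenvalues $m-1$ and $-1$. It follows that $g_1^*(\mathbf Y)=\gamma$.

Now suppose that $\mathbf Y$ is $d$-extendible. Write its extension as $r\mathbf W$, where $\mathbf W$ is uniform on the unit sphere of $\mathbf R^d$ and $r\ge0$ is independent of $\mathbf W$. Let $G_n=G_n^{(d)}$ be the orthogonal polynomials for the law of $W_1$, normalized by $G_n(1)=1$. These are Gegenbauer polynomials, with $G_0=1$, $G_1=x$ and

$$G_2=\frac{dx^2-1}{d-1},\qquad G_3=\frac{(d+2)x^3-3x}{d-1}.$$

Let $e_n$ be the positive multiple of $G_n$ with $Ee_n(W_1)^2=1$. For unit vectors $v$ and $w$, the Funk–Hecke formula gives

$$E[e_n(v'\mathbf W)e_l(w'\mathbf W)]=\delta_{nl}\,G_n(v'w).\tag{2.2}$$

In particular, $G_n(R)$ is a correlation matrix and $|G_n|\le1$ on $[-1,1]$.

PROPOSITION 2.1. *For each transformation $\phi$ there are positive semidefinite matrices $\Gamma_0,\Gamma_1,\dots$ with $\sum_n(\Gamma_n)_{jj}=1$ such that*

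$$U(\phi)=\sum_{n\ge0}G_n(R)\circ\Gamma_n,\qquad U_0:=\big(\langle\phi_i,T\phi_j\rangle\big)_{i,j}=\sum_{n\ge0}G_n(0)\Gamma_n.\tag{2.3}$$

*The terms with even $n$ are those produced by the even parts of the $\phi_j$.*

PROOF. Conditionally on $r$, expand $\phi_j(rW_1)=\sum_n\phi_{jn}(r)e_n(W_1)$, and put $(\Gamma_n)_{ij}=E[\phi_{in}(r)\phi_{jn}(r)]$. Parseval's identity gives $\sum_n(\Gamma_n)_{jj}=1$, and hence $\sum_n|(\Gamma_n)_{ij}|\le1$. By (2.2),

$$E[\phi_i(rv'\mathbf W)\phi_j(rw'\mathbf W)]=\sum_nG_n(v'w)(\Gamma_n)_{ij}.$$

Taking $(v,w)=(v_i,v_j)$ gives the first formula, and taking $v\perp w$ gives the second. The last assertion holds because $e_n$ has the parity of $n$. □

Define polynomials

$$K_n(x)=K_n^{(d)}(x)=\frac{G_n(x)-G_n(0)}{x}.$$

Subtracting the two formulas in (2.3) gives

$$U(\phi)=U_0+R\circ D,\qquad D=\sum_{n\ge1}K_n(R)\circ\Gamma_n,\qquad D_{jj}=1-\langle\phi_j,T\phi_j\rangle,\tag{2.4}$$

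provided that the series converges. It does converge, to a positive semidefinite matrix, if every $K_n(R)$ is positive semidefinite, since the entries of $K_n(R)$ are then bounded by $K_n(1)\le2$.

To make use of (2.4) we need the following result.

LEMMA 2.1 [Bapat and Sunder (1985)]. *If $V$ is symmetric and $C$ is a correlation matrix, then $\lambda(V\circ C)\prec\lambda(V)$.*

LEMMA 2.2. (a) *For every positive semidefinite $D$ there are numbers $p_j\in[0,1]$ with $\sum_jp_j\le g_k(R)$ and*

$$g_k(R\circ D)\le\sum_jD_{jj}\,p_j.$$

*In particular, $g_k(R\circ D)\le(\max_jD_{jj})\,g_k(R)$.*

(b) $J\preceq m\,R\circ R$.

(c) *If $k\le m$, then $g_k(R)\ge kM/m$. If $k\ge m$, then $g_k(R)=M$.*

PROOF. Write $D=\Delta C\Delta$, where $\Delta=\operatorname{diag}(D_{jj}^{1/2})$ and $C$ is a correlation matrix. Lemma 2.1 gives $g_k(R\circ D)\le g_k(\Delta R\Delta)$. The matrix $\Delta R\Delta$ has the same nonzero eigenvalues as $\sum_jD_{jj}v_jv_j'$. Let $P$ project onto $\min(k,m)$ leading eigenvectors of the latter, and set $p_j=|Pv_j|^2$. Then $g_k(\Delta R\Delta)=\sum_jD_{jj}p_j$. Moreover $\sum_jp_j=\operatorname{trace}(P\sum_jv_jv_j')\le g_k(R)$. This proves (a).

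For (b), use the Frobenius norm:

$$c'(R\circ R)c=\Big\|\sum_jc_jv_jv_j'\Big\|_F^2\ge\frac1m\Big(\operatorname{trace}\sum_jc_jv_jv_j'\Big)^2=\frac{c'Jc}m.$$

Part (c) holds because $R$ has trace $M$ and rank at most $m$. □

## 3. Positivity of the Gegenbauer quotients.

Let $\mathcal P_m$ be the cone of nonnegative linear combinations of the polynomials $G_l^{(m)}$, $l\ge0$. By (2.2) in dimension $m$, the matrix $p(R)$ is positive semidefinite for every $p\in\mathcal P_m$.

PROPOSITION 3.1. *Let $m\ge2$.*

(a) *If $d\ge2m$, then $K_n^{(d)}\in\mathcal P_m$ for every even $n$.*

(b) *If $d\ge3m-2$, then $K_n^{(d)}\in\mathcal P_m$ for every $n$.*

For odd $n$, a quadratic substitution turns this into a statement about connection coefficients of Jacobi polynomials, of the kind studied by Askey and Gasper (1971). We claim no novelty for that case. The proof below treats both parities together.

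PROOF. In both parts $d\ge2m\ge4$. Put $a=(d-2)/2$ and $b=(m-2)/2$. The three-term recurrence is

$$(n+2a)G_{n+1}+nG_{n-1}=2(n+a)xG_n.$$

Subtract its value at zero and divide by $x$. With $K_{-1}=K_0=0$, this gives

$$(n+2a)K_{n+1}+nK_{n-1}=2(n+a)G_n,\qquad n\ge0.$$

Eliminating $K_{n-1}$ by the same relation at $n-2$, we obtain, for $n\ge2$,

$$(n+2a)K_{n+1}=2(n+a)\,[G_n-\theta_nG_{n-2}]+\frac{n(n-2)}{n-2+2a}K_{n-3},\tag{3.1}$$

where

$$\theta_n=\frac{n(n-2+a)}{(n+a)(n-2+2a)}.$$

Both $K_1=1$ and $K_2=dx/(d-1)$ belong to $\mathcal P_m$. By induction, it therefore suffices to prove that

$$G_n-\theta_nG_{n-2}\in\mathcal P_m\tag{3.2}$$

for odd $n\ge3$ when $d\ge2m$, and for even $n\ge2$ when $d\ge3m-2$.

Gegenbauer's connection formula [Olver et al. (2010), Section 18.18] states that

$$G_n^{(d)}=\sum_{0\le j\le n/2}c_{n,j}Z_{n-2j},\qquad c_{n,j}=\frac{n!}{(2a)_n}\,\frac{(a-b)_j\,(a)_{n-j}}{j!\,(b+1)_{n-j}}.$$

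Here $(x)_j$ is the rising factorial, and $Z_l=b^{-1}(l+b)C_l^{b}$, where $C_l^b$ is the Gegenbauer polynomial in its usual normalization. For $b=0$ one takes the limit. In all cases $Z_l$ is a positive multiple of $G_l^{(m)}$, and all the $c_{n,j}$ are positive.

Thus (3.2) holds if $c_{n,j}\ge\theta_nc_{n-2,j-1}$ for $1\le j\le n/2$. Cancelling common factors gives

$$\begin{aligned}\frac{c_{n,j}}{\theta_nc_{n-2,j-1}}&=\frac{(a-b+j-1)(a+n-j-1)}{j(n+b-j)}\cdot\frac{(n+a)(n-1)}{(n+a-2)(n+2a-1)}\\&=\left[1+\frac{(a-b-1)(n+a-1)}{j(n+b-j)}\right]\Big/\left[1+\frac{2(a-1)(n+a-1)}{(n+a)(n-1)}\right].\end{aligned}$$

This ratio is at least one exactly when

$$(d-m-2)(2n+d-2)(n-1)\ge(d-4)\cdot2j\,(2n+m-2-2j).\tag{3.3}$$

The right side is nondecreasing in $j$ for $j\le n/2$, so only the largest $j$ needs checking.

If $n$ is odd, then $2j=n-1$ and (3.3) becomes

$$(d-m-2)(2n+d-2)\ge(d-4)(n+m-1).$$

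This holds for $d\ge2m$, because $2(d-m-2)\ge d-4\ge0$ and $2n+d-2\ge2(n+m-1)$.

If $n$ is even, then $2j=n$ and (3.3) becomes $Q(n)\ge0$, where

$$Q(n)=(d-m-2)(2n+d-2)(n-1)-(d-4)\,n(n+m-2).$$

The coefficient of $n^2$ is $d-2m\ge0$, so $Q$ is convex. Also,

$$Q(0)=-(d-m-2)(d-2)\le0,\qquad Q(2)=(d-2)(d-3m+2).$$

If $d\ge3m-2$, then $Q(2)\ge0$, and convexity gives $Q(n)\ge0$ for all $n\ge2$. □

## 4. Measuring association: The extendible case.

We first bound matrices of the form appearing in (2.4).

LEMMA 4.1. *Let $\phi$ be a transformation, and let $D$ be any positive semidefinite matrix with $D_{jj}=1-\langle\phi_j,T\phi_j\rangle$. Then $V=U_0+R\circ D$ satisfies*

$$g_k(V)\le\gamma\,g_k(R),\qquad g_k(V)\le(1+\alpha)g_k(R)+\beta\,(M-g_k(R)).$$

*If every $\phi_j$ is odd, then $\lambda(V)\prec\lambda(R)$.*

PROOF. Split $T=T_+-T_-$ into its positive and negative parts, and let $U_\pm=(\langle\phi_i,T_\pm\phi_j\rangle)$. These matrices are positive semidefinite, and their diagonal entries satisfy $u_j^+\le\beta$ and $u_j^-\le\alpha$. We have

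$$V\preceq U_++R\circ D,\qquad D_{jj}=1-u_j^++u_j^-.\tag{4.1}$$

By Lemma 2.2(b), $U_+=U_+\circ J\preceq m\,U_+\circ R\circ R$. Hence

$$V\preceq R\circ(D+m\,U_+\circ R).$$

The matrix in parentheses is positive semidefinite. Its $j$th diagonal entry is

$$1+\langle\phi_j,[(m-1)T_++T_-]\phi_j\rangle,$$

which is at most $\gamma$ by the spectral theorem. Lemma 2.2(a) gives the first bound.

For the second, apply Lemma 2.2(a) directly in (4.1):

$$\begin{aligned}g_k(V)&\le\operatorname{trace}U_++\sum_jD_{jj}p_j=\sum_j\big[p_j+u_j^+(1-p_j)+u_j^-p_j\big]\\&\le(1+\alpha-\beta)\sum_jp_j+\beta M\le(1+\alpha-\beta)g_k(R)+\beta M.\end{aligned}$$

Finally, if the $\phi_j$ are odd, then $U_0=0$ and $D$ is a correlation matrix, so Lemma 2.1 applies. □

THEOREM 4.1. *Let $\mathbf X$ be given by (1.3), where $\mathbf Y$ is $(3m-2)$-extendible. Then, for every $k$:*

(a) $g_k^*(\mathbf X)\le\gamma\,g_k(R)$.

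(b) $g_k^*(\mathbf X)\le(1+\alpha)g_k(R)+\beta\,(M-g_k(R))$.

(c) *$\lambda(U(\phi))\prec\lambda(R)$ whenever every $\phi_j$ is odd. Thus the identity is optimal among odd transformations.*

PROOF. Take $d=3m-2$. By Proposition 3.1(b), every $K_n(R)$ is positive semidefinite. Hence (2.4) holds with $D$ positive semidefinite, and Lemma 4.1 applies to $V=U(\phi)$. □

The next result describes how sharp these statements are.

PROPOSITION 4.1. (a) *Let $\mathbf Y$ be $(3m-2)$-extendible, and take $\mathbf X=\mathbf Y$. Then Theorem 4.1(a) is an equality for $k=1$. For each $k\le m-1$, the two sides of Theorem 4.1(b) differ by at most $\alpha+\beta$, and they are equal if $\alpha\beta=0$.*

(b) *If $2\le m\le d<3m-2$, there are a $d$-extendible $\mathbf Y$, unit vectors $v_j$ and an odd transformation $\phi$ with*

$$g_1(U(\phi))\ge\Big[1+\frac{3m-2-d}{m(d-1)}\Big]g_1(R)>g_1(R).\tag{4.2}$$

PROOF. (a) The first assertion is the identity $g_1^*(\mathbf Y)=\gamma$. The right side of Theorem 4.1(b) is now $k+\alpha k+\beta(m-k)$.

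Applying one standardized function $f$ to $q$ of the coordinates produces a $q\times q$ block $(1-t)I+tJ$, where $t=\langle f,Tf\rangle$. Its eigenvalues are $1+(q-1)t$ and, with multiplicity $q-1$, $1-t$. Taking $q=m$ and letting $t$ tend to $-\alpha$ or to $\beta$ gives

$$g_k^*(\mathbf Y)\ge k+\max\{\alpha k,\ \beta(m-k)\}.$$

This proves equality when $\alpha\beta=0$.

In general, use $t\to-\alpha$ on $k$ coordinates and $t\to\beta$ on the other $m-k$. The sum $g_k$ for the whole matrix is at least $g_{k-1}$ of the first block plus $g_1$ of the second. Hence $g_k^*(\mathbf Y)\ge k+\alpha(k-1)+\beta(m-k-1)$.

(b) Let $\mathbf Y=(W_1,\dots,W_m)'$, and let $v_1,\dots,v_{m+1}$ be the vertices of a regular simplex. Then $\rho_{ij}=-1/m$ for $i\ne j$, and $g_1(R)=1+1/m$. Take every $\phi_j=e_3$. The matrix $U(\phi)=G_3(R)$ has the eigenvalue

$$1+mG_3(-1/m)=1+\frac{3m^2-d-2}{m^2(d-1)}=\Big(1+\frac1m\Big)\Big[1+\frac{3m-2-d}{m(d-1)}\Big].\qquad\square$$

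Although the identity cannot be optimal for a non-Gaussian law when $R=I$, it can be optimal for other $R$.

THEOREM 4.2. *Let $\mathbf Y$ be $(6m-4)$-extendible, and suppose that no $\rho_{ij}$ is zero. Let $\ell$ be the smallest eigenvalue of $R$, and let $B=(1/\rho_{ij})$. Assume that*

$$(1-t)\ell+th\ge0\quad\text{for }t\in\{-\alpha,\beta\}\text{ and every eigenvalue }h\text{ of }B.\tag{4.3}$$

*Then $\lambda(U(\phi))\prec\lambda(R)$ for every transformation $\phi$, so that $g_k^*(\mathbf X)=g_k(R)$ for every $k$.*

For example, (4.3) holds if $\max(\alpha,\beta)\le\ell/(\ell+\|B\|)$, where $\|B\|$ is the operator norm.

PROOF. Put $m'=3m-2$ and $d=2m'$. Let $n\ge2$ be even. By Proposition 3.1(a), $K_n^{(d)}\in\mathcal P_{m'}$. Since $K_n^{(d)}$ is an odd polynomial, its expansion involves only the $G_l^{(m')}$ with $l$ odd. By Proposition 3.1(b), each of these is $x$ times a member of $\mathcal P_m$. Therefore

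$$K_n^{(d)}=xL_n,\qquad L_n\in\mathcal P_m,\qquad L_n(1)=1-G_n(0).$$

The terms of (2.4) with odd $n$ are positive semidefinite, again by Proposition 3.1(b). Consequently

$$D\succeq R\circ D_e\succeq\ell\,I\circ D_e,\qquad D_e=\sum_{n\ge2\text{ even}}L_n(R)\circ\Gamma_n.$$

If $\phi_j^e$ is the even part of $\phi_j$, Proposition 2.1 gives $(D_e)_{jj}=\langle\phi_j^e,(I-T)\phi_j^e\rangle$. Also $(U_0)_{ij}=\langle\phi_i^e,T\phi_j^e\rangle$.

By (2.4), $U(\phi)=R\circ C$, where $C=U_0\circ B+D$ has unit diagonal. For $c\in\mathbf R^M$ and $\psi=(c_j\phi_j^e)\in\mathcal H^M$, the preceding bounds give

$$c'Cc\ge\big\langle\psi,[B\otimes T+\ell\,I\otimes(I-T)]\psi\big\rangle.$$

The spectrum of the operator in brackets consists of numbers $th+(1-t)\ell$, with $h$ an eigenvalue of $B$ and $t\in[-\alpha,\beta]$. These are nonnegative by (4.3) and linearity in $t$. So $C$ is a correlation matrix, and Lemma 2.1 completes the proof. □

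EXAMPLE 4.1. Let $\mathbf Y$ have the multivariate $t$ law with $\nu>4$ degrees of freedom. Write $\mathbf Y=\sigma\mathbf Z$, with $\mathbf Z$ standard Gaussian and independent of $\sigma$. Then $\langle f,Tf\rangle=\operatorname{var}E[f(Y_1)\mid\sigma]\ge0$, so $\alpha=0$.

Given $Y_1=y$, the variable $Y_2^2$ is distributed as $(\nu+y^2)\xi$, where the law of $\xi\ge0$ does not depend on $y$ and $E\xi=1/(\nu-1)$. Thus the centered square is an eigenfunction of $T$ with eigenvalue $1/(\nu-1)$.

A standard contraction argument shows that nothing in the spectrum is larger. If $f\in\mathcal H$ is a Lipschitz function of $y^2$, then so is $Tf$, and its Lipschitz constant is at most $1/(\nu-1)$ times that of $f$. Since $Y_1^2$ has finite variance, $\|T^qf\|=O((\nu-1)^{-q})$ as $q\to\infty$. Such $f$ are dense among the even members of $\mathcal H$, so the spectral theorem gives $\beta=1/(\nu-1)$.

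Theorem 4.1(b) now reads

$$g_k^*(\mathbf X)\le g_k(R)+\frac{M-g_k(R)}{\nu-1},\tag{4.4}$$

with equality for every $k$ when $\mathbf X=\mathbf Y$.

Suppose next that all off-diagonal correlations equal $\rho\in(0,1)$. Then $\ell=1-\rho$, and the smallest eigenvalue of $B$ is $1-1/\rho$. Condition (4.3) reduces to $\rho\ge1/(\nu-2)$. On the other hand, the squared variables have common correlation $\beta+(1-\beta)\rho^2$, which exceeds $\rho$ when $\rho<1/(\nu-2)$. Hence, for each $k\le M-1$, the identity is optimal if and only if $\rho\ge1/(\nu-2)$. In this family the condition of Theorem 4.2 is therefore sharp.

## 5. Measuring association: The general elliptical case.

When $d<3m-2$, the matrices $K_n(R)$ need not be positive semidefinite. We replace $K_n$ by a multiple of $G_{n-1}$ and estimate the error. In this section $d\ge3$.

Let $S$ have density proportional to $(1-s^2)^{(d-4)/2}$ on $(-1,1)$, so that

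$$ES^2=\frac1{d-1},\qquad ES^4=\frac3{d^2-1}.$$

For $x\in[-1,1]$, put $z=x+iS\sqrt{1-x^2}$ and $w=|z|^2=x^2+(1-x^2)S^2$. Laplace's integral [Olver et al. (2010), Section 18.10] states that

$$G_n(x)=Ez^n.\tag{5.1}$$

For $n\ge1$, define

$$F_n(x)=G_n(x)-G_n(0)-(1-G_n(0))\,x\,G_{n-1}(x).$$

Direct calculation gives $F_1=F_2=0$ and $F_3=2(x^3-x)/(d-1)$.

LEMMA 5.1. *For $n\ge4$ and $|x|\le1$,*

$$|F_n(x)|\le\frac3{d-2}\Big(x^2+\frac3{d-1}\Big).$$

PROOF. Integration by parts gives $E[Sf(S)]=E[(1-S^2)f'(S)]/(d-2)$ for polynomials $f$. Since $1-w=(1-x^2)(1-S^2)$, (5.1) yields

$$G_n(x)-xG_{n-1}(x)=E\big[iS\sqrt{1-x^2}\,z^{n-1}\big]=-\frac{n-1}{d-2}E\big[(1-w)z^{n-2}\big].$$

We have $(1-w)w^p\le1/(p+1)$ for $p\ge0$. With $p=(n-4)/2$, this gives $(n-1)(1-w)w^{(n-4)/2}\le3$. Hence

$$|G_n(x)-xG_{n-1}(x)|\le\frac{3Ew}{d-2}\le\frac3{d-2}\Big(x^2+\frac1{d-1}\Big).$$

The remaining part of $F_n$ is $-G_n(0)(1-xG_{n-1}(x))$. Its modulus is at most $2ES^4\le6/[(d-1)(d-2)]$. □

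LEMMA 5.2. *Let $k\le m$, and let $A$ be an $M\times M$ orthogonal projection of rank $k$. Then*

$$\sum_{i,j}|A_{ij}|\le m\,g_k(R),\qquad\sum_{i,j}|A_{ij}|\rho_{ij}^2\le(\sqrt k+1)\,g_k(R).$$

PROOF. The first sum is at most $M\|A\|_F=M\sqrt k$, and Lemma 2.2(c) applies.

For the second, let $s$ be the $k$th largest eigenvalue of $R$. Let $N$ be the positive part of $R-sI$, and put $L=R-N$. Both matrices are positive semidefinite, with entries of modulus at most one. Moreover,

$$L\preceq sI,\qquad\operatorname{trace}N+ks=g_k(R).$$

First,

$$\sum_{i,j}|A_{ij}|N_{ij}^2\le\|A\|_F\|N\|_F\le\sqrt k\,\operatorname{trace}N.$$

Next, put $u_j=A_{jj}^{1/2}$, so that $|A_{ij}|\le u_iu_j$ and $|u|^2=k$. Since $L\circ L\preceq sI\circ L\preceq sI$,

$$\sum_{i,j}|A_{ij}|L_{ij}^2\le u'(L\circ L)u\le ks.$$

Combine these two bounds using $\rho_{ij}^2\le(1+k^{-1/2})N_{ij}^2+(1+k^{1/2})L_{ij}^2$. □

THEOREM 5.1. *Let $\mathbf X$ be given by (1.3), where $\mathbf Y$ is $d$-extendible for some $d\ge\max(m,3)$. Put*

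$$\varepsilon=\frac{3\sqrt k+19}{d-2}.$$

*Then*

$$g_k^*(\mathbf X)\le(\gamma+\varepsilon)g_k(R),\qquad g_k^*(\mathbf X)\le(1+\alpha+\varepsilon)g_k(R)+\beta\,(M-g_k(R)).$$

*For odd transformations, $g_k(U(\phi))\le(1+\varepsilon)g_k(R)$. In particular, these bounds hold with $d=m$ for every spherical $\mathbf Y$ in dimension $m\ge3$.*

PROOF. By Lemma 2.2(c), the assertions are trivial for $k\ge m$, so assume $k<m$. From (2.3),

$$U(\phi)=U_0+R\circ\tilde D+F_3(R)\circ\Gamma_3+F,\tag{5.2}$$

where

$$\tilde D=\sum_{n\ge1}(1-G_n(0))\,G_{n-1}(R)\circ\Gamma_n,\qquad F=\sum_{n\ge4}F_n(R)\circ\Gamma_n.$$

The matrix $\tilde D$ is positive semidefinite, and $\tilde D_{jj}=1-\langle\phi_j,T\phi_j\rangle$. Lemma 4.1 therefore applies to $U_0+R\circ\tilde D$. It remains to show that the last two terms of (5.2) contribute at most $\varepsilon g_k(R)$.

We have

$$F_3(R)\circ\Gamma_3\preceq\frac2{d-1}R\circ(R\circ R\circ\Gamma_3).$$

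By Lemma 2.2(a), this term contributes at most $2g_k(R)/(d-1)$.

Lemma 5.1 and the bound $\sum_n|(\Gamma_n)_{ij}|\le1$ give

$$|F_{ij}|\le\frac3{d-2}\Big(\rho_{ij}^2+\frac3{d-1}\Big).$$

Now $g_k(F)$ is the maximum of $\operatorname{trace}AF$ over orthogonal projections $A$ of rank $k$. By Lemma 5.2, and since $m/(d-1)\le3/2$,

$$g_k(F)\le\frac3{d-2}\Big(\sqrt k+1+\frac{3m}{d-1}\Big)g_k(R)\le\frac{3\sqrt k+17}{d-2}\,g_k(R).$$

Adding the two contributions proves the theorem. □

Only $k<m$ matters, so the error is $O(m^{-1/2})$ uniformly in $k$, $M$, $R$ and the radial law. For fixed $k$ it is $O(1/m)$. For odd transformations and $k=1$ this order cannot be improved, because (4.2) with $d=m$ gives the factor $1+2/m$.

When the radius $r$ is constant, the error term in the first bound can be dropped for $k=1$.

PROPOSITION 5.1. *Let $\mathbf Y=(W_1,\dots,W_m)'$, where $\mathbf W$ is uniform on the unit sphere of $\mathbf R^d$ and $d\ge\max(m,3)$. Then*

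$$g_1^*(\mathbf X)\le\gamma\,g_1(R),\qquad\gamma=1+\frac{\max\{d+1,\ 3m-3\}}{d^2-1},$$

*with equality for $\mathbf X=\mathbf Y$. For $d=m$, the constant is $(m+4)/(m+1)$.*

PROOF. The $e_n$, $n\ge1$, form an eigenbasis of $T$, with eigenvalues $G_n(0)=E(iS)^n$. Thus $\alpha=1/(d-1)$ and $\beta=3/(d^2-1)$, which gives the stated value of $\gamma$.

Since $r$ is constant, $\Gamma_0=0$. Moreover, $G_n(R)\circ\Gamma_n\preceq g_1(G_n(R))\,I\circ\Gamma_n$. By (2.3), it suffices to show that $g_1(G_n(R))\le\gamma g_1(R)$ for every $n\ge1$. The case $n=1$ is trivial. The case $n=2$ follows from $G_2(R)\preceq(1+\alpha)R\circ R$ and Lemma 2.1.

For $n\ge4$, (5.1) and the convexity of the square give

$$|G_n(x)|\le Ew^2\le x^2+(1-x^2)\beta.$$

Entrywise domination, Lemma 2.1 and Lemma 2.2(c) now yield

$$g_1(G_n(R))\le(1-\beta)g_1(R\circ R)+\beta M\le[1+(m-1)\beta]\,g_1(R).$$

For $n=3$, put $\kappa=\max(3m-2-d,0)/[m(d-1)]$. Lemma 2.2(b) shows that $K_3(R)+\kappa J\succeq0$. Since $G_3(R)\preceq R\circ(K_3(R)+\kappa J)$, Lemma 2.2(a) gives $g_1(G_3(R))\le(1+\kappa)g_1(R)$.

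If $d\ge2m-2$, then $\kappa\le\alpha$. Otherwise $m\ge3$, and

$$(3m-2-d)(d+1)\le(3m-1)^2/4\le3m(m-1),$$

so $\kappa\le(m-1)\beta$. In both cases $1+\kappa\le\gamma$. □

## 6. Discussion.

The decomposition (2.4) separates two sources of dependence in an elliptical vector. The term $U_0$ comes from the radial law. It does not depend on the directions $v_j$, and it is reached only through the even parts of the transformations. For $(3m-2)$-extendible laws, the other term behaves as it does in the Gaussian case. Any gain over linear principal components is then due to $U_0$, and it is bounded in terms of the law of a single uncorrelated pair.

Signs, centered ranks and symmetric truncations are odd functions. For continuous $(3m-2)$-extendible laws, Theorem 4.1(c) therefore shows that the spectra of the corresponding correlation matrices are majorized by that of $R$. Since $g_k^*$ is unchanged by one-to-one transformations of the coordinates, our upper bounds on it also apply to elliptical copula models, with $R$ the latent correlation matrix.

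Several questions are not settled here. We have shown the dimension $3m-2$ to be necessary only for Theorem 4.1(c), and not for parts (a) and (b). We do not claim that the dimension $6m-4$ in Theorem 4.2 is the smallest possible. Finally, the factor $\sqrt k$ in Theorem 5.1 comes from the entrywise estimate in Lemma 5.2, and we do not know whether it can be removed.
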